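# Neural Logistic Bandits with Optimal Joint Dependence on Curvature and Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed neural logistic bandits, in which a binary reward depends on an unknown function through a logistic link. The best known variance-sensitive regret bound is $\widetilde O(\widetilde d\sqrt{T/\kappa^*}+\kappa\widetilde d^2)$. Here $\widetilde d$ is the effective dimension, $1/\kappa$ is the smallest possible reward variance, and $1/\kappa^*$ is the average variance of the optimal arms. We give a polynomial-time algorithm with expected regret
$$\widetilde O\Big(\sqrt{\widetilde dT/\kappa^*}+\widetilde d\sqrt\kappa\Big)$$
for every context sequence fixed in advance. The first term gains a factor $\sqrt{\widetilde d}$, and the second is the square root of its previous value. When the optimal arms have comparable variances, the second term improves to $\widetilde d\sqrt{\kappa/\kappa^*}$. A lower bound shows that both terms are optimal over general feature maps, up to polylogarithmic factors. The main tool is a confidence bound for logistic regression whose width adapts to the unknown Fisher information. It holds for every fixed design, with no dimension factor, no factor of $\kappa$, and no burn-in condition.

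## 1. Introduction

Logistic bandits model sequential decisions with binary feedback, such as clicks (Filippi et al., 2010). Neural logistic bandits let the log-odds be a nonlinear function represented by a wide network (Verma et al., 2025; Bae & Lee, 2025). Two quantities make this problem hard: (i) the inverse variance $\kappa$, which is exponential in the norm bound $S$, and (ii) the effective dimension $\widetilde d$, which can be polynomial in the horizon $T$.

Faury et al. (2020) and Abeille et al. (2021) moved $\kappa$ into an additive term of the regret. Bae & Lee (2025) did so with $\widetilde d$ in place of the ambient dimension, as did Metelli et al. (2025) and Akhavan et al. (2025) for kernels. These bounds contain $\kappa\widetilde d^2$, so they say nothing once $\widetilde d\ge\sqrt{T/\kappa}$. For finitely many arms, Bae & Lee (2026) obtained a square-root dependence on dimension in the leading term. In exchange, $\kappa$ returns to that term and the additive term grows.

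**Table 1.** Regret without context diversity assumptions. The variances of the optimal arms are at most $1/\kappa^\circ\le1/4$. For a fixed arm set, $\kappa^\circ=\kappa^*$.

| Result | Regret, up to polylogarithmic factors |
|---|---|
| Verma et al. (2025) | $\kappa\widetilde d\sqrt T$ |
| Bae & Lee (2025); Metelli et al. (2025); Akhavan et al. (2025) | $\widetilde d\sqrt{T/\kappa^*}+\kappa\widetilde d^2$ |
| Bae & Lee (2026), in dimension $d$ | $\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5}$ |
| **NeuralLog-Ladder** (Theorem 4.2) | $\sqrt{\widetilde dT/\kappa^*}+\widetilde d\sqrt{\kappa/\kappa^\circ}$ |
| **Lower bound** (Theorem 5.1), in dimension $d$ | $\min\{T/\kappa^*,\ \sqrt{dT/\kappa^*}+d\sqrt{\kappa/\kappa^*}\}$ |

We determine the joint dependence on both quantities. Our contributions are as follows.

- We construct a polynomial-time confidence bound of width $\widetilde O(\|x\|_{H^{-1}})$, where $H$ is the regularized Fisher information at the true parameter. The procedure never estimates $H$. It runs a Markov chain on parameters and labels, and the proof does not require the chain to mix.
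- We propose NeuralLog-Ladder, which attains the regret in Table 1. It combines the confidence bound with a sampling rule that needs no design matrix and a reflection inequality that halves the exponent of $\kappa$.
- We prove a lower bound that matches both terms, including their dependence on $\kappa^*$.

## 2. Preliminaries

**Logistic bandits.** Arm sets $\mathcal X_1,\dots,\mathcal X_T$, each of size at most $K$, are fixed in advance and revealed one at a time. In round $t$ the agent plays $x_t\in\mathcal X_t$ and observes $r_t\sim\mathrm{Bern}(\mu(h(x_t)))$, where $\mu(z)=1/(1+e^{-z})$. Let $x_t^*$ maximize $h$ on $\mathcal X_t$, and define
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[\mu(h(x_t^*))-\mu(h(x_t))\big],$$
$$\frac1{\kappa^*}=\frac1T\sum_{t=1}^T\dot\mu(h(x_t^*)),\qquad\frac1{\kappa^\circ}=\max_{t\le T}\dot\mu(h(x_t^*)).$$

**Neural bandits.** Consider a ReLU network of width $m$ and depth $L$, with the symmetric Gaussian initialization $w_0\in\mathbb R^p$ of Zhou et al. (2020). Let $g(x)$ be its parameter gradient at $w_0$. Let $\mathbf H$ be the neural tangent kernel (NTK) matrix of all contexts, and let $\mathbf h$ collect their values under $h$.

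**Lemma 2.1** (Zhou et al., 2020, Lemma 5.1). *Suppose $\mathbf H\succeq\lambda_{\mathbf H}\mathbf I\succ0$, and every context is a unit vector in $\mathbb R^d$ with two equal halves. Let $m\ge C_0T^4K^4L^6\log(T^2K^2L/\delta)/\lambda_{\mathbf H}^4$. With probability at least $1-\delta$, some $w^*$ satisfies $h(x)=g(x)^\top(w^*-w_0)$ on all contexts and $\sqrt m\|w^*-w_0\|\le\sqrt{2\mathbf h^\top\mathbf H^{-1}\mathbf h}$.*

We condition on this event. Given known bounds $G\ge\sup_x\|g(x)\|/\sqrt m$ and $S\ge G\sqrt{2\mathbf h^\top\mathbf H^{-1}\mathbf h}$, we identify each arm with its feature $g(x)/(G\sqrt m)$. Our algorithm thus works with the linearized network, and the analysis uses only the following condition.

**Condition 2.2.** Every arm satisfies $\|x\|\le1$ and $h(x)=x^\top\theta^*$. The parameter lies in $\Theta=\{\theta\in\mathbb R^p:\|\theta\|\le S\}$, and $S\ge1$ is known.

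As usual, $\kappa=1/\dot\mu(S)$ is the worst inverse variance over unit features and $\Theta$. Thus $e^S\le\kappa\le4e^S$ and $4\le\kappa^\circ\le\kappa^*\le\kappa$.

**Definition 2.3.** The effective dimension is
$$\widetilde d=\max_{x_1\in\mathcal X_1,\dots,x_T\in\mathcal X_T}\log\det\Big(\mathbf I+\frac14\sum_{t=1}^Tx_tx_t^\top\Big).$$

Bae & Lee (2025) sum over all arms, which gives a larger value at the same regularization. Changing the regularization by a factor $c\ge1$ changes the value by at most a factor $c$.

**Notation.** We write $\|x\|_A^2=x^\top Ax$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The symbols $c,C,C_i$ denote positive absolute constants. The notation $\widetilde O$ hides powers of $\log(KT\kappa)$, and hence of $S$. We often use
$$\mu(z+a)\le e^{|a|}\mu(z),\qquad\dot\mu(z+a)\le e^{|a|}\dot\mu(z),\qquad\tfrac14e^{-|z|}\le\dot\mu(z)\le e^{-|z|}.$$

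## 3. Variance-Adaptive Confidence Bounds without Dimension Factors

This section states our confidence bound and compares it with earlier ones. The data are $(x_s,r_s)_{s\le n}$ with $n\le T$. Fix $\lambda\ge\max\{3,\log T\}$, and set
$$q=5\lambda S^2,\qquad M=T^2,\qquad N=\lceil T+\lambda\rceil.$$

The procedure maintains a parameter $\theta\in\mathbb R^p$ and labels $y\in\{0,1\}^n$. To **refresh** index $s$, it performs
$$\theta^\circ\leftarrow\theta+\frac{y_sx_s}\lambda,\qquad y_s\sim\mathrm{Bern}\Big(\mu\Big(x_s^\top\theta^\circ-\frac{\|x_s\|^2}{2\lambda}\Big)\Big),\qquad\theta\leftarrow\theta^\circ-\frac{y_sx_s}\lambda.$$

> **Subroutine** $\mathtt{Upper}(x)$, for a unit vector $x$
>
> For each $u\in\{1,2,4,\dots\}$ with $u\le N$:
>
> 1. Initialize $y=r$ and draw $\theta\sim\mathcal N(0,\lambda^{-1}\mathbf I)$.
> 2. For $j=1,\dots,N$:
>    - Draw $k$ uniformly from $[M]$ and refresh $k$ independent uniform indices in turn. Skip this step if $n=0$.
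>    - Record $Z_j=x^\top\theta+u/(2\lambda N)$.
>    - Set $\theta\leftarrow\theta+ux/(\lambda N)$.
> 3. Set $U_u=\frac1N\sum_jZ_j+q/u$.
>
> Return $\min\{S,\min_uU_u\}$.

For other vectors, let $\mathtt{Upper}(x)=\|x\|\,\mathtt{Upper}(x/\|x\|)$, with value $0$ at $x=0$.

**Theorem 3.1.** *Let $x_1,\dots,x_n$ be fixed vectors of norm at most one. Let $r_s\sim\mathrm{Bern}(\mu(x_s^\top\theta^*))$ be independent, with $\theta^*\in\Theta$. Define*
$$H=\lambda\mathbf I+\sum_{s=1}^n\dot\mu(x_s^\top\theta^*)x_sx_s^\top.$$
*For every fixed $x$, with probability at least $1-e^{-\lambda}$,*
$$0\le\mathtt{Upper}(x)-x^\top\theta^*\le C_1S^3\sqrt\lambda\,\|x\|_{H^{-1}}.$$

The proof is in Appendix B. It starts from the fact that a refresh preserves the law
$$\nu=\mathcal N(\theta^*,\lambda^{-1}\mathbf I)\otimes\bigotimes_{s}\mathrm{Bern}(\mu(x_s^\top\theta^*)),$$
although the update does not involve $\theta^*$. Validity then follows from the identity of Jarzynski (1997). To bound the width, we split the prediction error into a part of order $\|x\|_{H^{-1}}$ and a part that averages out along the chain. This split depends on the true variances, but it appears only in the proof.

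The concentration inequality of Bae & Lee (2025) allows adaptive designs and leads to width $\widetilde O(\sqrt{\widetilde d}\,\|x\|_{H^{-1}})$. Jun et al. (2021) remove the dimension factor for fixed designs, provided $\max_s\|x_s\|_{H^{-1}}^2=O(1/d)$. Meeting that condition can take order $\kappa d^2$ samples. The pointwise bounds of Kayal et al. (2025) and Bae & Lee (2026) contain $\kappa$. Theorem 3.1 has neither a leverage condition nor a factor of $\kappa$.

## 4. Neural Logistic Bandits with Optimal Regret

Theorem 3.1 is weak on arms with very small variance. For those arms we add a second upper bound. Given data $(x_s,r_s)_{s\le n}$, define
$$\mathcal L_i(\theta)=\sum_{s\le i}\big[\log(1+e^{x_s^\top\theta})-r_sx_s^\top\theta\big],\qquad\beta_i=\frac12\log\det\Big(\mathbf I+\frac14\sum_{s\le i}x_sx_s^\top\Big)+\frac{S^2}2+\lambda,$$
$$\mathcal C_n=\big\{\theta\in\Theta:\ \mathcal L_i(\theta)\le\min_\Theta\mathcal L_i+\beta_i\ \text{ for all }i\le n\big\}.$$
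Let $\bar\theta_n$ be the point of smallest norm in this convex set, or $0$ if the set is empty.

**Lemma 4.1.** *In the setting of Theorem 3.1, the following hold together with probability at least $1-e^{-\lambda}$.*

*(a) For all $0\le i\le n$ and $\|x\|\le1$, we have $x^\top\theta^*\le2x^\top\bar\theta_i+S$.*

*(b) For all $A\subseteq[n]$,*
$$\sum_{s\in A}\mu(x_s^\top\bar\theta_{s-1})\le2e\sum_{s\in A}\mu(x_s^\top\theta^*)+(S^2+1)(4e\beta_n+1).$$

The proof is in Appendix C. Part (a) is the source of $\sqrt\kappa$. An arm can have mean reward at least $1/2$ only if its predicted logit is at least $-S/2$.

From any data set we now compute
$$\overline h(x)=\min\{\mathtt{Upper}(x),\ 2x^\top\bar\theta_n+S\},\qquad\underline h(x)=-\mathtt{Upper}(-x).$$

Following Auer (2002), we store observations in separate pools so that each pool has a conditionally fixed design. The usual rule samples an arm when its interval is wide. That rule is unavailable here, because our widths depend on the pool's own rewards. We instead double an arm's sampling probability each time a pool fails to decide it. Set
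$$D=\lceil2S\rceil+\lceil\log_{3/2}(3T)\rceil,\quad J=\lceil\log_2(KT)\rceil,\quad P=D(J+1),\quad\lambda=\log(24KT^2P).$$

> **Algorithm 1: NeuralLog-Ladder**
>
> Create empty pools $\Psi_{k,j}$ for $k\in[D]$ and $0\le j\le J$. In each round $t$:
>
> 1. Set $a=-S$ and $b=S$, and let $\hat x$ be any arm of $\mathcal X_t$.
> 2. For each stage $k=1,\dots,D$, set $\varepsilon=\min\{1,(b-a)/3\}$ and $B=\mathcal X_t$. Then, for $j=0,\dots,J$:
>    - (a) Compute $\underline h(x)$ and $\overline h(x)$ for $x\in B$ from $\Psi_{k,j}$.
>    - (b) With probability $\min\{1,2^j|B|/(KT)\}$, play a uniform arm of $B$, add the observation to $\Psi_{k,j}$, and end the round.
>    - (c) If some $x\in B$ has $\underline h(x)\ge b-2\varepsilon$, set $a\leftarrow b-2\varepsilon$ and $\hat x\leftarrow x$, and end the stage.
>    - (d) Remove from $B$ all $x$ with $\overline h(x)<b-\varepsilon$. If $B$ is empty, set $b\leftarrow b-\varepsilon$ and end the stage.
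> 3. Play $\hat x$ and discard the observation.

Step (b) has probability one when $j=J$, so the inner loop never runs out of pools.

**Theorem 4.2.** *Under Condition 2.2, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le C_2S^3\sqrt{\lambda P\,\widetilde d\,T/\kappa^*}+C_2S^6\lambda P\,(\widetilde d+1)\sqrt{\kappa/\kappa^\circ},$$
*where $\lambda P=O((S+\log T)\log^2(2SKT))$. Under the hypotheses of Lemma 2.1, this holds with probability at least $1-\delta$ over the network initialization.*

**Remark 4.3.** Each round uses $\widetilde O(KT^3)$ refreshes, each costing $O(p)$ operations. Updating a pool requires solving convex programs for $\min_\Theta\mathcal L_n$ and $\bar\theta_n$. It suffices to find $\bar\theta_n$ within distance one: adding $2$ to the second entry of $\overline h$ then changes only constants.

**Remark 4.4.** The algorithm can be implemented with inner products alone, so Theorem 4.2 applies to any bounded kernel. For the ReLU NTK on the unit sphere of $\mathbb R^d$ with $d$ fixed, $\widetilde d=\widetilde O(T^{1-1/d})$ (Kassraie & Krause, 2022). For fixed $S$, our regret is then $\widetilde O(T^{1-1/(2d)})$. The same estimate makes $\widetilde d\sqrt T$ vacuous for every $d\ge2$.

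## 5. A Matching Lower Bound

Both terms of Theorem 4.2 are needed, even when the arm set does not change.

**Theorem 5.1.** *Let $S\ge2$, $0\le\rho\le S-2$, $K\ge de^{S/2}$ and $d\ge C_3S^2\log K$. For every algorithm and every $T$, there are a fixed set of at most $K$ unit features in $\mathbb R^d$ and a parameter $\theta^*\in\Theta$ with optimal logit $-\rho$ such that*
$$\mathbb E[\mathrm{Regret}(T)]\ge c\min\left\{\frac T{\kappa^*},\ \sqrt{\frac{dT}{\kappa^*}}+\frac{d}{S^2\log K}\sqrt{\frac\kappa{\kappa^*}}\right\},\qquad\kappa^*=\frac1{\dot\mu(\rho)}.$$

The proof is in Appendix D. On this class, $\widetilde d\le d\log(1+T)$, $\kappa^\circ=\kappa^*$, and every algorithm has regret at most $2T/\kappa^*$. Its minimax regret is therefore
$$\widetilde\Theta\Big(\min\Big\{T/\kappa^*,\ \sqrt{d\,(T+\kappa d)/\kappa^*}\Big\}\Big).$$

## 6. Regret Analysis

We prove Theorem 4.2 from Theorem 3.1 and Lemma 4.1. Write
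$$z_t=h(x_t),\quad z_t^*=h(x_t^*),\quad v_t=\dot\mu(z_t),\quad v_t^*=\dot\mu(z_t^*),\quad\Delta_t=\mu(z_t^*)-\mu(z_t),$$
and let $\alpha=C_1S^3\sqrt\lambda$.

### 6.1 The good event

Order the pools lexicographically. Give each pair of a round and a pool independent random variables for three purposes: the subroutine calls, step (b), and the reward.

Whether a round reaches a pool, and with which set $B$, depends only on earlier pools. By induction on the order, the rounds and arms stored in a pool are determined by the variables of earlier pools and its own step (b) variables. Conditionally on these, its design is fixed and its rewards are independent with the correct laws.

For the analysis, compute the bounds for every round, pool and arm. By a union bound, with probability at least $1-(2KT+1)Pe^{-\lambda}\ge1-1/T$, Lemma 4.1 holds in every pool and all bounds satisfy
$$\underline h(x)\le h(x)\le\overline h(x),\qquad\overline h(x)-\underline h(x)\le2\alpha\|x\|_{H^{-1}}.\tag{1}$$
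Here $H$ is the pool's matrix at the start of the round. Call this event $\mathcal E$.

On $\mathcal E$, the algorithm maintains $a\le h(\hat x)\le z_t^*\le b$. Each completed stage shortens $[a,b]$ by at least $\varepsilon$. The length is at most $3$ after $\lceil2S\rceil$ stages and at most $1/T$ after $D$ stages. Step 3 therefore contributes total regret at most one on $\mathcal E$.

### 6.2 Reduction to undecided rounds

Call an arm *undecided* by a pool if, in step (a),
$$\overline h(x)\ge b-\varepsilon\quad\text{and}\quad\underline h(x)<b-2\varepsilon.$$
Let $\mathcal U_{k,j}$ be the set of rounds stored in $\Psi_{k,j}$ whose played arm was undecided by that pool.

Condition on everything up to the end of step (a) at $(k,j)$. If step (b) has probability one, the next pool is not reached. Otherwise, each $x\in B$ is played for $\Psi_{k,j}$ with probability $2^j/(KT)$. It is played for $\Psi_{k,j+1}$ with at most twice that probability, and only if it is undecided. Hence
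$$\mathbb E\sum_{t\in\Psi_{k,j+1}}\Delta_t\le2\,\mathbb E\sum_{t\in\mathcal U_{k,j}}\Delta_t.$$
Each pool $\Psi_{k,0}$ has expected size at most one, and the sets $\mathcal U_{k,j}$ are disjoint. Accounting for the complement of $\mathcal E$ gives
$$\mathbb E[\mathrm{Regret}(T)]\le D+4+2\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{k,j}\sum_{t\in\mathcal U_{k,j}}\Delta_t\Big].\tag{2}$$

### 6.3 Proof of Theorem 4.2

Work on $\mathcal E$. For a stored round $t$, let $w_t=\|x_t\|_{H^{-1}}$, computed in its pool just before insertion. By Lemma E.3, every pool $\Psi$ satisfies
$$\sum_{t\in\Psi}v_tw_t^2\le2\widetilde d.\tag{3}$$
We divide the undecided rounds into two cases.

**Case 1: $4\alpha w_t\le1$.** An undecided arm has $\varepsilon<\overline h(x_t)-\underline h(x_t)$. By (1),
$$z_t^*-z_t\le\overline h(x_t)+\varepsilon-\underline h(x_t)\le4\alpha w_t\le1.$$
For $z\in[z_t,z_t^*]$ we have $\dot\mu(z)^2\le v_te^{z-z_t}\,v_t^*e^{z_t^*-z}\le e\,v_tv_t^*$. Thus $\Delta_t\le7\alpha w_t\sqrt{v_tv_t^*}$. By Cauchy–Schwarz and (3), these rounds contribute, over all pools, at most
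$$7\alpha\sqrt{2P\widetilde d\,T/\kappa^*}.\tag{4}$$

**Case 2: $4\alpha w_t>1$.** Fix a pool. By (3), its rounds in this case satisfy $\sum v_t\le32\alpha^2\widetilde d$. If $z_t\ge0$, then $\Delta_t\le1-\mu(z_t)\le2v_t$.

Suppose instead that $z_t<0$, so that $\mu(z_t)\le2v_t$. Let $\bar z_t=x_t^\top\bar\theta$, using the pool's estimator before round $t$. Since the arm is undecided,
$$z_t^*-1\le b-\varepsilon\le\overline h(x_t)\le2\bar z_t+S.$$
As $z_t^*\le S$, this gives $\mu(\bar z_t)\ge\frac12e^{(z_t^*-1-S)/2}$. Also $\Delta_t\le e^{\min\{z_t^*,0\}}$. Therefore
$$\Delta_t\le2\sqrt e\;e^{(S-|z_t^*|)/2}\mu(\bar z_t)\le7\sqrt{\kappa/\kappa^\circ}\,\mu(\bar z_t).$$
Apply Lemma 4.1(b) to these rounds, with $\beta_n\le\widetilde d/2+S^2/2+\lambda$. The total for Case 2 in this pool is at most
$$64\alpha^2\widetilde d+7\sqrt{\kappa/\kappa^\circ}\big[128e\,\alpha^2\widetilde d+(S^2+1)(4e\beta_n+1)\big]\le CS^6\lambda(\widetilde d+1)\sqrt{\kappa/\kappa^\circ}.\tag{5}$$

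Summing (5) over the $P$ pools and substituting it with (4) into (2) completes the proof. ∎

## 7. Conclusion and Future Work

We gave a polynomial-time algorithm for neural logistic bandits whose leading and additive regret terms are both optimal over general feature maps, up to polylogarithmic factors.

Several questions remain. The powers of $S$ and the running time are not optimized, and we report no experiments. The upper bound needs contexts that do not react to the agent. The lower bound uses specially chosen features and at least order $d\sqrt\kappa$ arms, so particular kernels or smaller arm sets may allow a smaller additive term.

## A. Related Work

**Logistic bandits.** Mason et al. (2022) obtain the leading term $\sqrt{dT\log K/\kappa^*}$ for a fixed arm set. They identify the bias of maximum likelihood as an obstacle to improving $d^2$ in the additive term. Our sets $\mathcal C_n$ are likelihood sets in the style of Lee et al. (2024), with a radius from Kakade & Ng (2004). The minimum-norm potential resembles that of Li & Long (2002). The hard instances build on the geometry in Dong et al. (2019) and Bakhtiari et al. (2025), and the logit $-S/2$ already appears in the latter's eluder dimension bound. Regression-based methods avoid $\kappa$ at a polynomial cost in $K$ (Foster & Krishnamurthy, 2021).

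**Neural and kernel bandits.** With the identity link, regret $\widetilde O(\sqrt{\widetilde dT})$ is due to Valko et al. (2013) for kernels and Kassraie & Krause (2022) for networks.

**Monte Carlo inference.** Chains that conserve a sufficient statistic are classical (Diaconis & Sturmfels, 1998), and Barber & Janson (2022) condition on a randomly perturbed estimator. A discrete walk preserving a Gaussian law appears in Liu et al. (2022). Our subroutine is a form of annealed importance sampling (Neal, 2001), which Grosse et al. (2015) also start from an exact sample. The forward-backward martingale argument is due to Lyons & Zheng (1988).

## B. Proof of Theorem 3.1

By homogeneity, assume $\|x\|=1$. For a state $\omega=(\theta,y)$, write
$$\mu_s=\mu(x_s^\top\theta^*),\quad v_s=\mu_s(1-\mu_s),\quad\xi_s=x_s^\top(\theta-\theta^*),\quad f(\omega)=x^\top(\theta-\theta^*),\quad w=\|x\|_{H^{-1}}.$$

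Let $R_s$ be the Markov operator that refreshes index $s$. Given $\theta^\circ$ and the other labels, two states are possible. Their density ratio under $\nu$ is
$$\frac{\nu(\theta^\circ-x_s/\lambda,\ y_s=1)}{\nu(\theta^\circ,\ y_s=0)}=e^{x_s^\top\theta^*}\exp\Big(x_s^\top(\theta^\circ-\theta^*)-\frac{\|x_s\|^2}{2\lambda}\Big)=\exp\Big(x_s^\top\theta^\circ-\frac{\|x_s\|^2}{2\lambda}\Big).$$
So $R_s$ is the conditional expectation under $\nu$ given $(\theta^\circ,y_{-s})$. In particular, it preserves $\nu$ and $R_s^2=R_s$. One block of refreshes has operator
$$Q=\frac1M\sum_{k=1}^M\Big(\frac1n\sum_sR_s\Big)^k,$$
which is the identity if $n=0$.

We use two lemmas, proved in Sections B.1 and B.2.

**Lemma B.1.** *For each $s$ there is a function $\psi_s$ with $|\psi_s(\xi)|\le|\xi|+3$ such that $\zeta_s=v_s\xi_s-(y_s-\mu_s)\psi_s(\xi_s)$ satisfies $|R_s\zeta_s|\le v_se^{-\lambda}$.*

**Lemma B.2.** *We have $\|Qf\|_{L^q(\nu)}\le CS^3\sqrt\lambda\,w$.*

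Fix $u$, and first consider an ideal run that starts from $\omega_0\sim\nu$. Let $\omega_j'$ be the state after the $j$-th block of refreshes, and let $\omega_j$ be the state after the following shift. Define
$$W_j=\frac uN\sum_{i\le j}(Z_i-x^\top\theta^*)=\sum_{i\le j}\Big(\frac uNf(\omega_i')+\frac{u^2}{2\lambda N^2}\Big).$$
Then $U_u-x^\top\theta^*=(W_N+q)/u$.

**Validity.** The Gaussian density gives $\nu(\omega_j)/\nu(\omega_j')=e^{-(W_j-W_{j-1})}$. The operator $Q$ preserves $\nu$, and shifts preserve Lebesgue measure. By induction on $j$, for every $F\ge0$,
$$\mathbb E[e^{-W_{j-1}}F(\omega_j')]=\mathbb E[e^{-W_j}F(\omega_j)]=\int F\,d\nu.\tag{6}$$
Taking $F=1$ and applying Markov's inequality gives $\mathbb P(W_N<-q)\le e^{-q}$.

**Width.** Let $\sigma$ be the first $j$ with $W_j>q$, or $N$ if there is none. On $\{j\le\sigma\}$ we have $1\le e^{q-W_{j-1}}$. So (6) implies, for every $F$,
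$$\|\mathbf 1_{j\le\sigma}F(\omega_{j-1})\|_q\le e\|F\|_{L^q(\nu)},\qquad\|\mathbf 1_{j\le\sigma}F(\omega_j')\|_q\le e\|F\|_{L^q(\nu)}.$$
The variables $\mathbf 1_{j\le\sigma}[f(\omega_j')-Qf(\omega_{j-1})]$ are martingale differences. By Lemma E.1,
$$\|W_\sigma\|_q\le eu\|Qf\|_{L^q(\nu)}+2eu\sqrt{q/N}\,\|f\|_{L^q(\nu)}+\frac{u^2}{2\lambda N}.$$
Under $\nu$, $f$ is Gaussian, so $\|f\|_{L^q(\nu)}\le\sqrt{q/\lambda}$. Since $H\preceq N\mathbf I$, we also have $1/N\le w^2$. Lemma B.2 now gives
$$\|W_\sigma\|_q\le CuS^3\sqrt\lambda\,w+u^2w^2/\lambda.$$
Set $u^*=c\sqrt\lambda/(Sw)$ for a small constant $c\le1$. For $u\le u^*$ the right side is at most $q/e$. Hence
$$\mathbb P(W_N>q)\le\mathbb P(W_\sigma>q)\le e^{-q}.$$

**The actual initialization.** The observed rewards have exactly the law of $y$ under $\nu$. An actual run therefore differs from an ideal run only in the mean of its initial Gaussian. The likelihood ratio has second moment $e^{\lambda\|\theta^*\|^2}\le e^{\lambda S^2}$.

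By Cauchy–Schwarz, an event of ideal probability at most $2e^{-q}$ has actual probability at most $\sqrt2e^{-2\lambda}$. There are at most $1+\log_2N\le e^\lambda/\sqrt2$ runs. Thus, with probability at least $1-e^{-\lambda}$, every run has $U_u\ge x^\top\theta^*$, and every run with $u\le u^*$ has $U_u\le x^\top\theta^*+2q/u$.

Note that $u^*\le\sqrt{\lambda N}\le N$. If $u^*\ge1$, some run has $u\in(u^*/2,u^*]$, and its error is at most $4q/u^*=(20/c)S^3\sqrt\lambda\,w$. If $u^*<1$, the trivial bound $S$ has error at most $2S\le(2/c)S^3\sqrt\lambda\,w$. ∎

### B.1 Proof of Lemma B.1

If $x_s=0$, take $\psi_s=0$. Otherwise let $\tau=\|x_s\|^2/\lambda\le1/\lambda$, and define
$$\varphi(\xi)=e^{-\xi^2/(2\tau)},\qquad\chi(\xi)=\xi\varphi(\xi),\qquad\Pi(\xi)=\sum_{k\in\mathbb Z}\chi(\xi+k\tau),$$
$$\Phi(\xi)=\mu_s\chi(\xi)+\sum_{k\ge1}\chi(\xi+k\tau)-\mathbf 1_{\xi<0}\,\Pi(\xi),\qquad\psi_s=\Phi/\varphi.$$

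For $\xi\ge0$,
$$0\le\psi_s(\xi)=\mu_s\xi+\sum_{k\ge1}(\xi+k\tau)e^{-k\xi-k^2\tau/2}\le\xi+3.$$
Here we used $\sum_{k\ge1}\xi e^{-k\xi}\le1$ and $\sum_{k\ge1}k\tau e^{-k^2\tau/2}\le1+\sqrt\tau$. The latter bounds a unimodal sum by its integral plus its maximum. For $\xi<0$, oddness of $\chi$ gives
$$\Phi(\xi)=(1-\mu_s)\chi(|\xi|)+\sum_{k\ge1}\chi(|\xi|+k\tau),$$
so the same bound applies.

The operator $R_s$ averages over two states, with $(y_s,\xi_s)=(1,\xi)$ and $(0,\xi+\tau)$ for some $\xi$. Their weights are proportional to $\mu_s\varphi(\xi)$ and $(1-\mu_s)\varphi(\xi+\tau)$. Thus
$$R_s\zeta_s=v_s\,\frac{\mu_s\chi(\xi)+(1-\mu_s)\chi(\xi+\tau)-\Phi(\xi)+\Phi(\xi+\tau)}{\mu_s\varphi(\xi)+(1-\mu_s)\varphi(\xi+\tau)}.$$
The sums telescope and $\Pi$ is $\tau$-periodic, so the numerator equals $\mathbf 1_{-\tau\le\xi<0}\,\Pi(\xi)$. On that interval the denominator is at least $e^{-\tau/2}\ge1/2$. Finally, Poisson summation applied to $\chi=-\tau\varphi'$ gives
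$$|\Pi(\xi)|\le4\pi\sqrt{2\pi/\tau}\sum_{j\ge1}je^{-2\pi^2j^2/\tau}\le\tfrac12e^{-1/\tau}\le\tfrac12e^{-\lambda}.\qquad∎$$

### B.2 Proof of Lemma B.2

Let $b=H^{-1}x$ and $a_s=x_s^\top b$. Then
$$x=\lambda b+\sum_sv_sa_sx_s,\qquad w^2=\lambda\|b\|^2+\sum_sv_sa_s^2,\qquad|a_s|\le w/\sqrt\lambda.$$
With $F_s=\zeta_s-R_s\zeta_s$, we can write
$$f=\underbrace{\lambda b^\top(\theta-\theta^*)}_{f_1}+\underbrace{\sum_sa_s(y_s-\mu_s)\psi_s(\xi_s)}_{f_2}+\underbrace{\sum_sa_sR_s\zeta_s}_{f_3}+\underbrace{\sum_sa_sF_s}_{f_4}.$$
The operator $Q$ contracts $L^q(\nu)$, so it suffices to bound $f_1,f_2,f_3$ and $Qf_4$.

**Term $f_1$.** This is a centered Gaussian with variance at most $w^2$. Hence $\|f_1\|_q\le\sqrt q\,w$.

**Term $f_2$.** Since $q\ge\log n$,
$$\big\|\max_s|\psi_s(\xi_s)|\big\|_q\le3+n^{1/q}\sqrt{q/\lambda}\le CS.$$
Given $\theta$, the summands of $f_2$ are independent and centered. Applying Lemma E.2 conditionally gives
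$$\|f_2\|_q\le CS\big(\sqrt q\,w+qw/\sqrt\lambda\big)\le CS^3\sqrt\lambda\,w.$$

**Term $f_3$.** Lemma B.1 and Cauchy–Schwarz give $|f_3|\le e^{-\lambda}\sqrt n\,w\le w$.

**Term $Qf_4$.** Run the refresh chain $X_0,\dots,X_M$ from $X_0\sim\nu$, with uniform indices $I_1,\dots,I_M$. Define
$$Y_k=n\,a_{I_k}F_{I_k}(X_k).$$
Since $R_sF_s=0$, the $Y_k$ are martingale differences.

Each $R_s$ preserves $\nu$, so $I_k$ is independent of $X_k$. By the Markov property, it is independent of $\mathcal B_k=\sigma(X_k,I_{k+1},X_{k+1},\dots)$. Therefore $\mathbb E[Y_k\mid\mathcal B_k]=f_4(X_k)$. As $Y_k$ is $\mathcal B_{k-1}$-measurable, the variables $Y_k-f_4(X_k)$ are martingale differences in reversed time.

We have $\|F_s\|_q\le2\|\zeta_s\|_q\le CS$, so $\|Y_k\|_q\le CnSw/\sqrt\lambda$. Jensen's inequality and Lemma E.1, applied to both martingales, give
$$\|Qf_4\|_q\le\Big\|\frac1M\sum_{k=1}^Mf_4(X_k)\Big\|_q\le3\sqrt{\frac qM}\cdot\frac{CnSw}{\sqrt\lambda}\le CS^2w,$$
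because $M\ge n^2$. Adding the four bounds proves the lemma. ∎

## C. Proof of Lemma 4.1

**Coverage.** The mixture $\int e^{\mathcal L_i(\theta^*)-\mathcal L_i(\theta)}\,\mathcal N(0,\mathbf I)(d\theta)$ is a nonnegative martingale with mean one. By Ville's inequality, it stays below $e^\lambda$ with probability at least $1-e^{-\lambda}$. We work on this event.

Fix $\theta'\in\Theta$, and let $V=\mathbf I+\frac14\sum_{s\le i}x_sx_s^\top$. The Gibbs variational inequality with $\mathcal N(\theta',V^{-1})$, together with $\nabla^2\mathcal L_i\preceq V-\mathbf I$, yields
$$\mathcal L_i(\theta^*)\le\lambda+\mathcal L_i(\theta')+\tfrac12\operatorname{tr}(\mathbf I-V^{-1})+\tfrac12\big[\operatorname{tr}(V^{-1}-\mathbf I)+\|\theta'\|^2+\log\det V\big].$$
The right side is at most $\mathcal L_i(\theta')+\beta_i$. Thus $\theta^*\in\mathcal C_i$ for all $i$.

**Part (a).** Minimality of $\bar\theta_i$ gives
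$$\bar\theta_i^\top(\theta-\bar\theta_i)\ge0\qquad\text{for all }\theta\in\mathcal C_i.\tag{7}$$
Hence $\|\theta^*-2\bar\theta_i\|^2=\|\theta^*\|^2-4\bar\theta_i^\top(\theta^*-\bar\theta_i)\le S^2$, which implies (a).

**Part (b).** For $\theta\in\mathcal C_i$, write $\mu_s'=\mu(x_s^\top\theta)$ and $\mu_s=\mu(x_s^\top\theta^*)$. The midpoint of $\theta$ and $\theta^*$ lies in $\Theta$, so
$$\beta_i\ge\frac{\mathcal L_i(\theta)+\mathcal L_i(\theta^*)}2-\mathcal L_i\Big(\frac{\theta+\theta^*}2\Big)=-\sum_{s\le i}\log\Big(\sqrt{\mu_s\mu_s'}+\sqrt{(1-\mu_s)(1-\mu_s')}\Big).$$
The right side is at least $\frac12\sum_{s\le i}(\sqrt{\mu_s'}-\sqrt{\mu_s})^2$. Since $\mu_s'\le2\mu_s+2(\sqrt{\mu_s'}-\sqrt{\mu_s})^2$,
$$\sum_{s\le i}(\mu_s'-2\mu_s)_+\le4\beta_i.\tag{8}$$

Group the indices $s\in A$ by the value of $\lfloor\|\bar\theta_{s-1}\|^2\rfloor$. There are at most $S^2+1$ groups. Let $t$ be the last index of a group and $s<t$ another member. The sets $\mathcal C_i$ are nested, so (7) gives
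$$\|\bar\theta_{t-1}-\bar\theta_{s-1}\|^2\le\|\bar\theta_{t-1}\|^2-\|\bar\theta_{s-1}\|^2\le1.$$
Thus $\mu(x_s^\top\bar\theta_{s-1})\le e\,\mu(x_s^\top\bar\theta_{t-1})$. Apply (8) to $\bar\theta_{t-1}$ and bound the term at $t$ by one. The group contributes at most $2e\sum\mu_s+4e\beta_n+1$, where the sum runs over the group. Summing over groups proves (b). ∎

## D. Proof of Theorem 5.1

Take $0<\Delta\le(S-\rho)/2$ and put $R=\rho+2\Delta\le S$. Let $u_1,\dots,u_k\in\mathbb R^{d-1}$ be unit vectors, with $k\ge4$ and $|u_i^\top u_j|\le1/2$ for $i\ne j$. Define
$$x^{(j)}=R^{-1/2}\big(\sqrt{\rho+\Delta},\ \sqrt\Delta\,u_j\big),\qquad\theta^{(i)}=R^{1/2}\big(-\sqrt{\rho+\Delta},\ \sqrt\Delta\,u_i\big).$$
Then $\|x^{(j)}\|=1$ and $\|\theta^{(i)}\|=R$. Under $\theta^{(i)}$, arm $j$ has logit $-\rho-\Delta+\Delta u_i^\top u_j$. So arm $i$ is optimal with logit $-\rho$, and every other arm has gap at least $ce^{-\rho}\min\{1,\Delta\}$.

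Fix $n\le T$. Let $\mathbb P_i$ be the law of the first $n$ rounds under $\theta^{(i)}$, and let $\mathbb P_0$ be their law when all logits equal $-\rho-\Delta$. Let $N_i$ count the pulls of arm $i$, and put $\mathcal K=\frac1k\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$.

If $\mathcal K\le1/8$, Pinsker's inequality gives $\frac1k\sum_i\mathbb E_iN_i\le n/k+n/4\le n/2$. Some instance then has regret at least
$$c\,n\,e^{-\rho}\min\{1,\Delta\}.\tag{9}$$
We bound $\mathcal K$ with the chain rule and two estimates for Bernoulli divergences:
$$\mathrm{kl}(\mu(z),\mu(z'))\le2e^z(z-z')^2\ \text{ if }|z-z'|\le1,\qquad\mathrm{kl}(a,a')\le2a'\ \text{ if }a\le a'\le\tfrac12.$$

**The leading term.** Choose $k=d-1$ orthonormal vectors, $n=T$, and $\Delta=\min\{1,\frac14\sqrt{ke^\rho/T}\}$. Then $\mathcal K\le2e^{-\rho}\Delta^2T/k\le1/8$. By (9), the regret is at least
$$c\min\{Te^{-\rho},\sqrt{dTe^{-\rho}}\}.$$

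**The additive term.** Choose $k=K$ and $\Delta=(S-\rho)/2\ge1$. Hoeffding's inequality and a union bound, applied to normalized random sign vectors, give unit vectors with
$$|u_i^\top u_j|\le\eta:=\sqrt{5\log K/(d-1)}\le1/S\qquad(i\ne j).$$
Separating pulls of arm $i$ from the other pulls, and using $K\ge de^{S/2}$,
$$\mathcal K\le n\Big(\frac{2e^{-\rho}}K+2e^{-(S+\rho)/2}\Delta^2\eta^2\Big)\le C\,n\,e^{-(S+\rho)/2}\,\frac{S^2\log K}d.$$
Take $n=\min\{T,\lfloor c\,e^{(S+\rho)/2}d/(S^2\log K)\rfloor\}$ with $c$ small enough that $\mathcal K\le1/8$. The floor is positive when $C_3$ is large. By (9), the regret is at least
$$c\min\Big\{Te^{-\rho},\ \frac{d\,e^{(S-\rho)/2}}{S^2\log K}\Big\}.$$

Finally, $\kappa\asymp e^S$ and $\kappa^*\asymp e^\rho$. Taking the harder of the two families proves the theorem. ∎

## E. Auxiliary Lemmas

**Lemma E.1** (Rio, 2009). *For $q\ge2$ and martingale differences $Y_k\in L^q$,*
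$$\Big\|\sum_kY_k\Big\|_q^2\le(q-1)\sum_k\|Y_k\|_q^2.$$

**Lemma E.2** (Bernstein's inequality in moment form). *For $q\ge2$ and independent centered variables with $|Y_k|\le b$,*
$$\Big\|\sum_kY_k\Big\|_q\le C\Big(\sqrt{q\textstyle\sum_k\mathbb EY_k^2}+qb\Big).$$

**Lemma E.3** (Abbasi-Yadkori et al., 2011, Lemma 11). *For vectors $a_1,\dots,a_n$ and $V_t=\lambda\mathbf I+\sum_{s\le t}a_sa_s^\top$,*
$$\sum_{t=1}^n\min\{1,\|a_t\|_{V_{t-1}^{-1}}^2\}\le2\log\det(V_n/\lambda).$$
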